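# Sharp Class Dependence of Smoothness-Based Generalization Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how generalization bounds for multi-class losses must depend on the number of classes $C$. For linear predictors and bounded losses, the derandomized PAC-Bayes analysis of Lemire Paquin, Chaib-Draa and Giguère gives the rate $\sqrt{C/n}$. Vector contraction gives the same rate without smoothness. We determine the optimal rate, up to logarithmic factors, for losses that are invariant under relabeling of the classes. Suppose that the loss is $\ell$-Lipschitz and $\beta$-smooth, that $\|W\|_F\le R$ and $\|x\|\le M$, and that $\kappa=\beta RM/\ell\ge1$. The optimal rate is

$$\ell RM\sqrt{\Gamma/n},\qquad \Gamma=\min\big\{C,\ \kappa^2,\ (C\kappa^2)^{1/3},\ n^{1/2},\ (Cn)^{1/4}\big\}.$$

Smoothness therefore removes all polynomial dependence on $C$ while keeping the rate $n^{-1/2}$. Without smoothness, the best such rate is $n^{-1/4}$. The lower bound applies to every learning algorithm. We also determine the worst-case derandomization penalty, up to logarithmic factors, at every posterior variance.

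## 1 Introduction

Lemire Paquin et al. (2026a), henceforth LCG, obtain guarantees for deterministic predictors by bounding the Rademacher complexity of the Jensen gap of a smooth loss. For linear predictors and a Gaussian posterior of variance $\sigma^2$, their bound on this complexity is $\sqrt2\,\beta R\sigma CM^2/\sqrt n$. They compare the resulting guarantee numerically with the classical bound for Lipschitz losses. Both grow like $\sqrt C$, so the comparison leaves open whether smoothness can change the order of the bound.

We show that it can, because of a property that neither analysis uses. The cross-entropy, unhinged and sigmoid losses considered by LCG are all unchanged when the classes are relabeled. For losses with this invariance, we prove upper and lower bounds that match up to logarithmic factors. When $\ell=R=M=1$, the optimal rate is the smaller of the two applicable entries below.

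| Sample size | Rate from the Lipschitz property | Smoothness | Rate from smoothness |
|---|---|---|---|
| $n\le C$ | $n^{-1/4}$ | $1\le\beta\le C^{1/4}$ | $\beta\,n^{-1/2}$ |
| $C\le n\le C^3$ | $C^{1/8}n^{-3/8}$ | $C^{1/4}\le\beta\le C$ | $C^{1/6}\beta^{1/3}n^{-1/2}$ |
| $n\ge C^3$ | $C^{1/2}n^{-1/2}$ | $\beta\ge C$ | $C^{1/2}n^{-1/2}$ |

An invariant loss sees only the score of the true label and the histogram of the other scores. The lower bound uses parities to store many bits in this histogram. The upper bound uses a one-dimensional transport inequality to show that essentially no more can be stored.

Our contributions are the following.

1. We prove a minimax lower bound at the rates in the table (Theorem 3.5). The hard loss is bounded and satisfies the symmetry condition used for robustness to label noise.
2. We prove a matching contraction inequality (Theorem 3.3 and Corollary 3.4). Smoothness without invariance gives no such improvement (Proposition 3.7).
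3. We find the optimal replacement for the factor $C$ in the Jensen gap bound of LCG (Theorem 4.1). It ranges from $\sqrt C$ to $C$ according to the ratio $R/\sigma$.
4. We obtain a bound for SHEL networks that is independent of the width and polylogarithmic in $C$ (Corollary 7.1).

**Structure of the paper.** Section 2 discusses earlier work. Sections 3 and 4 derive the main theorems from two technical ingredients: the entropy bound of Section 5 and the construction of Section 6. Section 7 treats SHEL networks.

## 2 Motivation and relation to existing multi-class bounds

Consider first the quadratic loss $L(z,y)=\frac\beta2\|z\|^2$. Its Rademacher complexity over the Frobenius ball satisfies

$$\frac{\beta}{2n}\,\mathbb E\sup_{\|W\|_F\le R}\sum_{k=1}^C w_k^\top\Big(\sum_{i=1}^n\varepsilon_ix_ix_i^\top\Big)w_k\le\frac{\beta R^2M^2}{2\sqrt n}.$$

Each row $w_k$ contributes in proportion to its squared norm, so $C$ does not appear. This argument needs the loss to be a sum over coordinates. We will show that every smooth invariant loss is locally close to such a sum, and that few local approximations are needed.

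The general bounds do not capture this effect. For a loss whose range has length $A$, optimizing Theorem 5.2 of LCG over $\sigma$ at $\|W\|_F=R$ gives order at least $RM\sqrt{A\beta C/n}$. Such a loss is $\sqrt{2A\beta}$-Lipschitz. The contraction inequality of Maurer (2016) therefore gives the same order.

For unrestricted Lipschitz losses, strong lower bounds are known. Building on Daniely and Granot (2024), Magen and Shamir (2023) show that the class-free sample complexity at accuracy $\epsilon$ is $\exp(\widetilde\Theta(\epsilon^{-2}))$. Schliserman and Koren (2024) attain $\sqrt{C/n}$, up to logarithms, with a convex loss and a ball with non-zero center. They ask whether smoothness is needed to do better. These constructions produce well-separated score vectors and then interpolate. We follow that plan, and we borrow their use of input blocks, codewords and addresses. The new difficulty is that the separation must survive every permutation of the coordinates. Under invariance, the sample complexity falls to $\epsilon^{-4}$, up to logarithms in $C$ and $1/\epsilon$.

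Another line of work avoids polynomial dependence on $C$ by measuring the Lipschitz constant in the sup norm (Lei et al., 2019). This handles the cross-entropy loss. In general, however, the sup-norm constant can be as large as $\ell\sqrt C$. This happens for the unhinged loss applied to the normalized scores $z/\sqrt{1+\|z\|^2}$, which our upper bound covers with $\ell,\beta=O(1)$.

The closest use of invariance is by Lauer (2020), who orders the components of a model by their norms. We use that step as well. His bounds concern clustering and switching regression, and they grow like $\sqrt C$ under a Euclidean constraint. To our knowledge, none of the four entries of the table that improve on $\sqrt{C/n}$ was known, as an upper or a lower bound.

## 3 Optimal generalization bounds for invariant loss functions

Throughout, $C\ge2$, $\Lambda=\ln(eCn)$ and $\lambda=\ln(eC)$. The letter $c$ denotes a positive absolute constant that may change between occurrences. Norms of vectors are Euclidean unless stated otherwise. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz, and $\beta=\infty$ imposes no condition. We write $L_D$ and $L_S$ for the population and empirical risks, $\mathfrak R_S$ for empirical Rademacher complexity, and $h_W(x)=Wx$. For $\kappa,n\in[1,\infty]$, set

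$$\Gamma(C,\kappa,n)=\min\big\{C,\ \kappa^2,\ (C\kappa^2)^{1/3},\ n^{1/2},\ (Cn)^{1/4}\big\}.$$

**Definition 3.1** (see Lemire Paquin et al., 2026b)**.** A permutation $\pi$ of $[C]$ acts on $\mathbb R^C$ by $(\pi z)_{\pi(k)}=z_k$. A loss is *invariant* if $L(\pi z,\pi(y))=L(z,y)$ for all $\pi,z,y$. It is *symmetric* if $\sum_yL(z,y)$ is constant in $z$.

The upper bound uses little about linear predictors, so we state it more generally.

**Definition 3.2.** Let $\mathcal G$ be a class of functions with values in $[-\rho,\rho]$, closed under multiplication by scalars in $[-1,1]$. Assume that for all finite sequences of inputs $x_i$ and real weights $\mu_i$,

$$\mathbb E\sup_{g\in\mathcal G}\sum_i\xi_i\mu_i\,g(x_i)\le\rho\|\mu\|,\tag{1}$$

where the $\xi_i$ are independent standard Gaussians. A class $\mathcal H$ is a *score class of scale $\rho$* if, for some such $\mathcal G$, every $h\in\mathcal H$ has the form $(r_1g_1,\dots,r_Cg_C)$ with $g_k\in\mathcal G$, $r_k\ge0$ and $\sum_kr_k^2\le1$.

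On the ball $\|x\|\le M$, the class $\{h_W:\|W\|_F\le R\}$ has scale $RM$. Indeed, take $\mathcal G=\{\langle w,\cdot\rangle:\|w\|\le R\}$ and use $\mathbb E\|\sum_i\xi_i\mu_ix_i\|\le M\|\mu\|$.

**Theorem 3.3 (Contraction for invariant losses).** *Let $\mathcal H$ be a score class of scale $\rho$, and fix a sample $(x_i,y_i)_{i\le n}$. Let each $\psi_i:\mathbb R^C\to\mathbb R$ be $\ell$-Lipschitz, $\beta$-smooth, and invariant under the permutations that fix $y_i$. With $\kappa=\max\{1,\beta\rho/\ell\}$,*

$$\frac1n\,\mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^n\varepsilon_i\psi_i(h(x_i))\le c\Lambda^2\,\ell\rho\sqrt{\frac{\Gamma(C,\kappa,n)}n}.$$

**Proof:** Rescale so that $\ell=\rho=1$. Each $\psi_i$ is then $\kappa$-smooth. Write $\Gamma=\Gamma(C,\kappa,n)$.

Suppose first that $\Gamma=C$. A Rademacher average is at most $\sqrt{\pi/2}$ times the corresponding Gaussian average. The Sudakov–Fernique inequality and Lemma 5.1(i), with every $I_k=[n]$, then give the bound $\sqrt{\pi C/n}$.

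Otherwise, let $\eta_0=\sqrt{\Gamma/n}$. For $\eta\in[\eta_0,1]$, put $t=\min\{\kappa,1/\eta\}$. We claim that $\min\{t^2,(Ct^2)^{1/3}\}\le\Gamma$. This follows from $t\le\kappa$ if $\Gamma$ equals $\kappa^2$ or $(C\kappa^2)^{1/3}$. It follows from $t^2\le n/\Gamma$ if $\Gamma$ equals $n^{1/2}$ or $(Cn)^{1/4}$.

By Proposition 5.4, the metric entropy of the loss class at scale $c\eta$ is thus at most $c\Lambda^2\Gamma/\eta^2$. The class has diameter at most $2$. Dudley's inequality bounds its Rademacher complexity by

$$c\eta_0+c\Lambda\sqrt{\frac\Gamma n}\int_{\eta_0}^1\frac{d\eta}\eta\le c\Lambda^2\sqrt{\frac\Gamma n}.\qquad\blacksquare$$

**Corollary 3.4.** *Let $L$ be invariant, $\ell$-Lipschitz and $\beta$-smooth, and let $\mathcal H$ and $\kappa$ be as above. With probability at least $1-\delta$ over $S\sim D^n$, every $h\in\mathcal H$ satisfies*

$$L_D(h)\le L_S(h)+c\Lambda^2\ell\rho\sqrt{\frac{\Gamma(C,\kappa,n)}n}+\ell\rho\sqrt{\frac{2\ln(1/\delta)}n}.$$

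*The middle term is at most $c\Lambda^2\min\{(\ell\rho+\beta\rho^2)\,n^{-1/2},\ \ell\rho\,n^{-1/4}\}$.*

**Proof:** Invariance makes $L(0,y)$ independent of $y$, and $\|h(x)\|\le\rho$. The losses therefore lie in an interval of length $2\ell\rho$. Apply McDiarmid's inequality, symmetrization and Theorem 3.3. $\blacksquare$

We next show that all five terms in $\Gamma$ are sharp. We will use the following observation, where $\Gamma=\Gamma(C,\kappa,n)$:

$$N\ge\min\{n,\kappa^2\Gamma\}\quad\Longrightarrow\quad\Gamma(C,\infty,N)\ge\Gamma.\tag{2}$$

Indeed, the definition gives $\Gamma\le C$, $\Gamma^2\le\min\{n,\kappa^2\Gamma\}$ and $\Gamma^4\le C\min\{n,\kappa^2\Gamma\}$.

**Theorem 3.5 (Minimax lower bound).** *Let $n\ge1$ and $\kappa=\beta RM/\ell\in[1,\infty]$. There exist a dimension $d$ and a bounded, invariant, symmetric, $\ell$-Lipschitz and $\beta$-smooth loss with the following property. For every learning rule, possibly randomized, that returns an arbitrary function $\widehat h:\mathbb R^d\to\mathbb R^C$, some distribution $D$ with $\|x\|\le M$ satisfies*

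$$\mathbb E_{S\sim D^n}L_D(\widehat h)-\min_{\|W\|_F\le R}L_D(h_W)\ge\frac c{\lambda^4}\,\ell RM\sqrt{\frac{\Gamma(C,\kappa,n)}n}.$$

*For some $D$, the same lower bound holds for $\mathbb E\sup_{\|W\|_F\le R}\big(L_D(h_W)-L_S(h_W)\big)$.*

**Proof:** Rescale so that $\ell=R=M=1$. Let $\Gamma=\Gamma(C,\kappa,n)$ and $N=\lceil\min\{n,\kappa^2\Gamma\}\rceil$. Then $N\le n$ and $N\le2\kappa^2\Gamma$. Take the inputs $x_1,\dots,x_N$, the matrices $W_\omega$ and the constant $c_0$ from Proposition 6.2. Set

$$r=\frac1{2c_0\lambda^2}\sqrt{\frac\Gamma N},\qquad\gamma=\frac18\min\{r,\kappa r^2\}.$$

Since $\kappa r\ge c\lambda^{-2}$, we have $\gamma\ge c\lambda^{-4}\sqrt{\Gamma/N}$. By (2), Corollary 6.4 applies with these values. It provides a $1$-Lipschitz and $\kappa$-smooth loss

$$L(z,y)=\gamma\Big(1-\chi_y(z)+\frac1C\sum_k\chi_k(z)\Big)$$

that is bounded, invariant and symmetric. Here $0\le\chi_k\le1$, at most one $\chi_k(z)$ is non-zero, and $\chi_{\omega_i}(W_\omega x_i)=1$.

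Let $\alpha=\frac14\sqrt{N/n}$. For $\omega\in\{1,2\}^N$, the distribution $D_\omega$ draws $x_i$ uniformly. Its label is $\omega_i$ with probability $(1+\alpha)/2$, and $3-\omega_i$ otherwise. If $p_k$ denotes the probability of label $k$ at $x_i$, the conditional risk of a score $z$ is

$$\gamma-\gamma\sum_k(p_k-1/C)\,\chi_k(z).$$

The sum attains its maximum $\frac{1+\alpha}2-\frac1C$ at $z=W_\omega x_i$. It is at most $\frac12-\frac1C$ whenever $\chi_{\omega_i}(z)=0$.

Define $\widehat\omega_i=1$ if $\chi_1(\widehat h(x_i))>0$, and $\widehat\omega_i=2$ otherwise. If $\widehat\omega_i\ne\omega_i$, then $\chi_{\omega_i}(\widehat h(x_i))=0$. The excess risk is therefore at least

$$\frac{\gamma\alpha}{2N}\,\#\{i:\widehat\omega_i\ne\omega_i\}.$$

We finish with Assouad's argument. If $\omega$ and $\omega'$ differ in one coordinate, then

$$D_{\mathrm{KL}}(D_\omega^n\|D_{\omega'}^n)=\frac nN\,\alpha\ln\frac{1+\alpha}{1-\alpha}\le\frac{4n\alpha^2}N=\frac14.$$

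By Pinsker's inequality, the total variation distance is at most $1/2$. For uniform $\omega$, each $\widehat\omega_i$ is thus wrong with probability at least $1/4$. Some $D_\omega$ then has expected excess risk at least $\gamma\alpha/8\ge c\lambda^{-4}\sqrt{\Gamma/n}$.

For the last assertion, apply this to empirical risk minimization. Its expected excess risk is at most $\mathbb E\sup_W(L_D(h_W)-L_S(h_W))$. $\blacksquare$

**Remark 3.6.** We have $\Gamma=C$ exactly when $\kappa\ge C$ and $n\ge C^3$. Up to logarithms, this is the only regime in which $\ell RM\sqrt{C/n}$ is the correct order for invariant losses.

Invariance cannot be dropped from the upper bound. The next example is a smooth version of the interpolation arguments cited in Section 2.

**Proposition 3.7.** *If $\beta RM\ge\ell$, there exist an $\ell$-Lipschitz, $\beta$-smooth loss and a distribution with $\|x\|\le M$ such that*

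$$\mathbb E\sup_{\|W\|_F\le R}\big(L_D(h_W)-L_S(h_W)\big)\ge c\,\ell RM\min\{1,\sqrt{C/n}\}.$$

**Proof:** Rescale so that $\ell=R=M=1$. Let $x=1\in\mathbb R$, and let $y$ be uniform on $[C]$. By a volume argument, the unit ball of $\mathbb R^C$ contains points $w_s$, indexed by $s\in\{0,1\}^C$, at pairwise distances at least $1/2$. Let $L(\cdot,y)$ be $1/16$ times the function of Lemma 6.3, for the set $\{w_s:s_y=1\}$ and $r=1/2$. This loss is $1$-Lipschitz and $1$-smooth, and $L(w_s,y)=s_y/16$. Apply Lemma 6.5. $\blacksquare$

## 4 Specialization of the results to the Jensen gap class

Let $\xi\sim\mathcal N(0,I_C)$. For the posterior $\mathcal N(W,\sigma^2I)$, the Jensen gap of a linear predictor is

$$F_\sigma(W;x,y)=L(Wx,y)-\mathbb E\,L(Wx+\sigma\|x\|\xi,y).$$

Let $\mathcal F_\sigma=\{F_\sigma(W;\cdot):\|W\|_F\le R\}$. The derandomization penalty in Theorem 3.3 of LCG is

$$\Omega_S(W)=\mathbb E_{(x,y)\sim D}F_\sigma(W;x,y)-\frac1n\sum_{i=1}^nF_\sigma(W;x_i,y_i).$$

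Their Theorem 7.2 bounds $\mathfrak R_S(\mathcal F_\sigma)$ by $\sqrt2\,\beta R\sigma CM^2/\sqrt n$. For invariant losses, the factor $\Xi$ below is the optimal replacement for $C$.

**Theorem 4.1.** *Define*

$$\Xi=\begin{cases}C^{1/2},&R/\sigma\le C^{1/2},\\ R/\sigma,&C^{1/2}\le R/\sigma\le C^{3/4},\\ C^{1/2}(R/\sigma)^{1/3},&C^{3/4}\le R/\sigma\le C^{3/2},\\ C,&R/\sigma\ge C^{3/2},\end{cases}\qquad\mathcal E=\beta M^2\min\Big\{\sigma^2C,\ \frac{R\sigma\,\Xi}{\sqrt n}\Big\}.$$

*(i) Every invariant $\beta$-smooth loss and every sample with $\|x_i\|\le M$ satisfy $\mathfrak R_S(\mathcal F_\sigma)\le c\Lambda^2\mathcal E$.*

*(ii) There exist an invariant $\beta$-smooth loss and a distribution with $\|x\|\le M$ such that*

$$2\,\mathbb E\,\mathfrak R_S(\mathcal F_\sigma)\ge\mathbb E\sup_{\|W\|_F\le R}\Omega_S(W)\ge c\lambda^{-4}\mathcal E.$$

**Proof:** Rescale so that $\beta=R=M=1$. Put $\kappa=\max\{1,1/(\sigma\sqrt C)\}$ and $\Gamma=\Gamma(C,\kappa,\infty)$. Checking the four cases gives $\Xi=\sqrt{C\Gamma}$.

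For (i), let $\psi_i(z)=L(z,y_i)-\mathbb E\,L(z+\sigma\|x_i\|\xi,y_i)$. This function is $2$-smooth and invariant under the permutations fixing $y_i$. Smoothness of $L$ also gives

$$\|\nabla\psi_i\|\le\sigma\sqrt C,\qquad|\psi_i|\le\sigma^2C/2.$$

The second inequality gives the first term of $\mathcal E$. Theorem 3.3, with Lipschitz constant $2\sigma\sqrt C$ and smoothness $2$, gives the other.

The first inequality in (ii) is symmetrization. For the second, we distinguish two cases.

*Case $\sigma\sqrt C\ge1$.* Take $L(z,y)=\frac12\sum_kz_k|z_k|$, and let $x$ be uniform on $\{-1,1\}$. The Jensen gap at the score $z$ is $\sum_kf(z_k)$, where $f$ is odd. For $0\le t\le\sigma$,

$$-f'(t)=\mathbb E|t+\sigma\xi_1|-t=2\,\mathbb E(\sigma\xi_1-t)_+\ge c\sigma.$$

Since $C^{-1/2}\le\sigma$, the matrices $W=\pm C^{-1/2}(1,\dots,1)^\top$ have Jensen gaps $\mp ax$ with $a\ge c\sigma\sqrt C$. Hence

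$$\mathbb E\sup_W\Omega_S(W)\ge a\,\mathbb E\Big|\frac1n\sum_ix_i\Big|\ge c\sigma\sqrt{C/n}.$$

*Case $\sigma\sqrt C<1$.* Apply Proposition 6.2 with $N=\lceil2\kappa^2\Gamma\rceil\le3\kappa^2\Gamma$. Set $r=c_1/(\lambda^2\kappa)$ for a small absolute constant $c_1\le1/(4c_0)$, and set $\gamma=r^2/8$. By (2), Corollary 6.4 applies and gives a $1$-smooth loss. This loss equals $\gamma$ at distance at least $r$ from the lattice $u\mathbb Z^C$, where $u=(c_0\lambda^3N)^{-1/2}$.

We show that the Gaussian perturbation usually moves the scores that far from the lattice. A unimodal density $f$ satisfies $\sum_{j\in\mathbb Z}f(x+ju)\le1/u+\max f$, as one sees by counting lattice points in its level sets. Consequently,

$$\Pr\big(\operatorname{dist}(\sigma\xi_k,u\mathbb Z)\le t\big)\le2t\,(1/u+1/\sigma).$$

If $\operatorname{dist}(\sigma\xi,u\mathbb Z^C)<r$, at least half of the coordinates lie within $r\sqrt{2/C}$ of $u\mathbb Z$. By Markov's inequality, this event has probability at most

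$$4\sqrt2\Big(\frac r{u\sqrt C}+\frac r{\sigma\sqrt C}\Big)\le4\sqrt2\,c_1\big(\sqrt{3c_0}+1\big),$$

where we used $\Gamma\le C$. Choose $c_1$ so that this is at most $1/4$.

Each $x_i$ is a unit vector, each $W_\omega x_i$ lies in the lattice, and $|L-\gamma|\le\gamma$. Thus $\mathbb E\,L(W_\omega x_i+\sigma\xi,1)$ is within $\gamma/4$ of $\gamma$. The unperturbed loss $L(W_\omega x_i,1)$ equals $\gamma/C$ if $\omega_i=1$, and $\gamma+\gamma/C$ if $\omega_i=2$. It follows that $\mathcal F_\sigma$ shatters the examples $(x_i,1)$ with threshold $\gamma/C-\gamma/2$ and margin $\gamma/4$. Lemma 6.5 gives

$$\mathbb E\sup_W\Omega_S(W)\ge\frac\gamma{16}\min\{1,\sqrt{N/n}\}.$$

Finally, $\gamma\ge c\lambda^{-4}\sigma^2C$ and $\sigma^2C\sqrt N\ge\sigma\sqrt{C\Gamma}=\sigma\Xi$. $\blacksquare$

## 5 Metric entropy of invariant loss classes

In this section $\ell=\rho=1$ and the sample is fixed. For $v\in\mathbb R^n$, write $\|v\|_n^2=\frac1n\sum_iv_i^2$. The *width* of a subset of a Hilbert space is the expected supremum over it of the isonormal Gaussian process. Taking the convex hull does not change the width.

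We use four standard results. The first three can be found in Vershynin (2018) and Srebro et al. (2010).

- **Sudakov–Fernique.** If centered Gaussian processes satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
- **Sudakov minoration.** A set of width $w$ can be partitioned into at most $\exp(cw^2/\epsilon^2)$ sets of diameter at most $\epsilon$.
- **Dudley.** Let $\mathcal N(\eta)$ be the $\|\cdot\|_n$-covering numbers of a subset of $\mathbb R^n$. For every $\alpha>0$, its Rademacher complexity is at most $c\alpha+cn^{-1/2}\int_\alpha^\infty\sqrt{\ln\mathcal N(\eta)}\,d\eta$.
- **Sup-norm covers** (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8). Let $s\in(0,1]$ and $v\ge1$. Suppose that a subset of $[-1,1]^n$ has fat-shattering dimension at most $v$ at margin $s/8$. Then it can be partitioned into at most $\exp(cv\ln^2(2n/s))$ sets of sup-norm diameter at most $s$.

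**Lemma 5.1.** *(i) For $I_1,\dots,I_C\subseteq[n]$ and independent standard Gaussians $\xi_{ik}$,*

$$\mathbb E\sup_{h\in\mathcal H}\sum_k\sum_{i\in I_k}\xi_{ik}h_k(x_i)\le\Big(2\sum_k|I_k|\Big)^{1/2}.$$

*(ii) Let $s\in[1/n,1]$. Each of the sets $\{(g(x_i))_i:g\in\mathcal G\}$ and $\{(h_{y_i}(x_i))_i:h\in\mathcal H\}$ can be partitioned into at most $\exp(c\Lambda^2/s^2)$ sets of sup-norm diameter at most $s$.*

**Proof:** Let $X_k=\sup_g\sum_{i\in I_k}\xi_{ik}g(x_i)\ge0$. Its mean is at most $\sqrt{|I_k|}$ by (1). Its variance is at most $|I_k|$ by the Gaussian Poincaré inequality. The supremum in (i) is at most $(\sum_kX_k^2)^{1/2}$, which proves (i).

For (ii), we argue as Srebro et al. (2010) do. Suppose that either set shatters $v$ coordinates with margin $t$. The expected supremum of the Gaussian sum over those coordinates is at least $\sqrt{2/\pi}\,tv$. It is at most $\sqrt{2v}$, by (1) or by (i). Hence $v\le\pi/t^2$, and the sup-norm covering theorem applies. $\blacksquare$

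Define the distances modulo permutations by

$$d(z,z')=\min_\pi\|\pi z-z'\|,\qquad d_y(z,z')=\min_{\pi:\,\pi(y)=y}\|\pi z-z'\|.$$

They satisfy

$$d_y(z,z')^2\le3\,d(z,z')^2+4|z_y-z_y'|^2.\tag{3}$$

To see this, suppose that an optimal matching pairs $z_y$ with $z'_l$ and $z_k$ with $z'_y$, where $k,l\ne y$. Pair instead $z_y$ with $z'_y$ and $z_k$ with $z'_l$. Then use $|z_k-z'_l|\le|z_k-z'_y|+|z'_y-z_y|+|z_y-z'_l|$.

The next lemma bounds $d^2$ by the norm of a quantity that is additive over coordinates. It is a localized form of the comparison between Wasserstein and Zolotarev distances due to Rio (2009).

**Lemma 5.2.** *Let $T_s(t)=s(1-e^{-t_+/s})$. If $z,z'\in[-1,1]^m$ and $\|z-z'\|_\infty\le2s$, then*

$$d(z,z')^2\le8\int_{-1}^1|H(\tau)|\,d\tau,\qquad H(\tau)=\sum_{k=1}^m\big(T_s(z_k-\tau)-T_s(z'_k-\tau)\big).$$

**Proof:** Sort both vectors in decreasing order. This leaves $H$ unchanged and does not increase $\|z-z'\|_\infty$. Define

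$$I_k=[\min\{z_k,z_k'\},\max\{z_k,z_k'\}),\qquad\Delta(\tau)=\#\{k:z_k>\tau\}-\#\{k:z'_k>\tau\}.$$

The two index sets are nested. Hence $|\Delta|=\sum_k\mathbf 1_{I_k}$, and on $I_k$ the function $\Delta$ has the sign of $z_k-z'_k$. Let

$$\theta(\tau)=\min\{s,\operatorname{dist}(\tau,\{\Delta\le0\})\}-\min\{s,\operatorname{dist}(\tau,\{\Delta\ge0\})\}.$$

At most one of the two terms is non-zero at each point. Thus $|\theta|\le s$, $|\theta'|\le1$ almost everywhere, and $\theta\Delta=|\theta||\Delta|$. Moreover, $\theta$ vanishes outside $[-1,1]$.

On $I_k$ we have $|\theta(\tau)|\ge\operatorname{dist}(\tau,I_k^c)$, because $|I_k|\le2s$. The identity $T_s/s+T_s'=\mathbf 1_{(0,\infty)}$ gives $\Delta=H/s-H'$ almost everywhere. Integrating by parts,

$$\frac14\sum_k|I_k|^2\le\int\theta\Delta=\int(\theta/s+\theta')H\le2\int_{-1}^1|H|.\qquad\blacksquare$$

Smoothness enters only through the following lemma. Its first step is the finite-dimensional version of a known fact about derivatives on Wasserstein space (Carmona and Delarue, 2018, Chapter 5).

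**Lemma 5.3 (Local separability).** *Let $\psi$ be $1$-Lipschitz, $\kappa$-smooth with $\kappa<\infty$, and invariant under the permutations fixing $y$. For every $z'$, there is a $\kappa$-smooth $\phi:\mathbb R\to\mathbb R$ with $\sum_k\phi'(z'_k)^2\le2$ such that, for all $z$,*

$$\Big|\psi(z)-\psi(z')-\sum_k\big(\phi(z_k)-\phi(z'_k)\big)\Big|\le2|z_y-z'_y|+\kappa\,d_y(z,z')^2.$$

**Proof:** Let $a=\nabla\psi(z')$, and let $\pi$ exchange two indices $k,l\ne y$. Then $\nabla\psi(\pi z')=\pi a$, so smoothness gives $|a_k-a_l|\le\kappa|z'_k-z'_l|$.

Define $\phi'$ by interpolating the points $(z'_k,a_k)_{k\ne y}$ linearly and extending by constants. It is $\kappa$-Lipschitz and bounded by $1$. Also, $\sum_k\phi'(z'_k)^2\le\|a\|^2+1\le2$.

Both sides of the claim are unchanged when a permutation fixing $y$ is applied to $z$. We may therefore assume that $\|z-z'\|=d_y(z,z')$. The function $\psi(z)-\sum_k\phi(z_k)$ is $2\kappa$-smooth, and its gradient at $z'$ is $(a_y-\phi'(z'_y))e_y$. Taylor's inequality gives the result. $\blacksquare$

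**Proposition 5.4.** *Let $\psi_i$ be as in Theorem 3.3, with $\ell=\rho=1$, and put $\Psi(h)=(\psi_i(h(x_i)))_{i\le n}$. Let $\eta\in[n^{-1/2},1]$ and $t=\min\{\kappa,1/\eta\}$. Then $\mathcal H$ can be partitioned into at most*

$$\exp\Big(c\Lambda^2\eta^{-2}\min\{t^2,(Ct^2)^{1/3}\}\Big)$$

*cells, on each of which $\Psi$ has $\|\cdot\|_n$-diameter at most $c\eta$.*

**Proof:** Set $\epsilon=\eta/t$ and $s=\min\{1,(C\epsilon^2)^{1/3}\}$. Then $\epsilon\ge\eta^2$ and $s\ge1/n$. We refine the partition in five steps. The *cost* of a step is the logarithm of the largest number of parts into which it splits a cell.

*Step 1: row norms.* Fix a representation $h=(r_kg_k)_k$ for each $h$. Round each $r_k$ up to the grid $\{2^{-j}:0\le j\le J\}$, where $J=\lceil\frac12\log_2C\rceil$, and shrink $g_k$ to compensate. Now $\sum_kr_k^2\le5$. Reorder the pairs $(r_k,g_k)$ so that $r$ is non-increasing. From here on, $(r_kg_k)_k$ is a rearrangement of $h$.

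Partition according to $r$, at cost $(J+1)\ln(C+1)\le c\Lambda^2$. Within a cell, let $B_j=\{k:r_k=2^{-j}\}$.

*Step 2: the score of the label.* Refine so that any $h,h'$ in one cell satisfy $|h_{y_i}(x_i)-h'_{y_i}(x_i)|\le\eta$ for all $i$. By Lemma 5.1(ii), this costs $c\Lambda^2/\eta^2$.

*Step 3: a coarse description of each row.* Refine so that $|g_k(x_i)-g'_k(x_i)|\le2s$ for all $i,k$. If $s=1$, this is automatic. Otherwise, it costs $c\Lambda^2C/s^2=c\Lambda^2s/\epsilon^2$.

*Step 4: a fine description of the histograms.* Equip $[n]\times[-1,1]$ with the product of the uniform probability and Lebesgue measure. In its $L^2$ space, define $\Phi_g(i,\tau)=T_s(g(x_i)-\tau)$. Since $\int(T_s')^2=s/2$,

$$\|\Phi_g-\Phi_{g'}\|^2\le\frac s{2n}\sum_i\big(g(x_i)-g'(x_i)\big)^2.$$

By Sudakov–Fernique and (1), the convex hull of $\{\Phi_g:g\in\mathcal G\}$ has width at most $\sqrt s$. For each non-empty $B_j$, this hull contains $\overline\Phi_j=|B_j|^{-1}\sum_{k\in B_j}\Phi_{g_k}$. By Sudakov minoration, we can refine so that $\|\overline\Phi_j-\overline\Phi{}'_j\|\le\epsilon$ for all $j$. This costs $c\Lambda s/\epsilon^2$.

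Step 3 allows us to apply Lemma 5.2 within each $B_j$. With the Cauchy–Schwarz inequality, this gives

$$d(h(x_i),h'(x_i))^2\le8\sqrt2\sum_j4^{-j}|B_j|\,\big\|\overline\Phi_j(i,\cdot)-\overline\Phi{}'_j(i,\cdot)\big\|_{L^2[-1,1]}.$$

Take the $\|\cdot\|_n$-norm in $i$, and use $\sum_j4^{-j}|B_j|\le5$, inequality (3) and Step 2. We obtain

$$\Big\|\big(d_{y_i}(h(x_i),h'(x_i))^2\big)_i\Big\|_n\le c\epsilon.\tag{4}$$

If $\kappa\ge1/\eta$, then $\epsilon=\eta^2$. The Lipschitz property and (4) then give $\|\Psi(h)-\Psi(h')\|_n\le c\eta$, and we stop.

*Step 5: the separable part.* Suppose that $\kappa<1/\eta$, so that $\kappa\epsilon=\eta$. Fix a member $h'$ of the cell. Let $\phi_i$ be given by Lemma 5.3 for $\psi_i$ at $h'(x_i)$, and put

$$V_i(h)=\sum_k\phi_i(h_k(x_i))=\sum_k\phi_i(r_kg_k(x_i)).$$

By Lemma 5.3, Step 2 and (4), the map $\Psi-V$ has $\|\cdot\|_n$-diameter at most $c\eta$ on the cell. It remains to control $V$.

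On the interval $|v-g'_k(x_i)|\le2s$, the map $v\mapsto\phi_i(r_kv)$ is $r_k\mu_{ik}$-Lipschitz, where

$$\mu_{ik}=|\phi_i'(r_kg'_k(x_i))|+2\kappa sr_k.$$

Take the supremum over each $g_k$ separately, and apply Sudakov–Fernique and (1). The width of the image of the cell under $V$, in the norm $\|\cdot\|_n$, is at most

$$\frac1{\sqrt n}\sum_kr_k\Big(\sum_i\mu_{ik}^2\Big)^{1/2}\le\sqrt5\,\Big(\frac1n\sum_{i,k}\mu_{ik}^2\Big)^{1/2}\le c(1+\kappa s).$$

Refining until $V$ has diameter at most $\eta$ therefore costs $c(1+\kappa s)^2/\eta^2\le c(\eta^{-2}+s/\epsilon^2)$.

The total cost is at most $c\Lambda^2(\eta^{-2}+s/\epsilon^2)$. Since $\eta t\le1$,

$$\eta^2s/\epsilon^2=\min\{t^2,\ C^{1/3}\eta^{2/3}t^{4/3}\}\le\min\{t^2,(Ct^2)^{1/3}\}.$$

The right-hand side is at least $1$, which completes the proof. $\blacksquare$

## 6 Construction of the hard loss functions

We first show how the parities of integer scores can encode an arbitrary Boolean function. The proof is the sampling argument of Bruck and Smolensky (1992).

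**Lemma 6.1.** *Let $p\ge1$, $q=2^p$ and $P=8pq$. For every $f:\{0,1\}^p\to\{-1,1\}$, there exist $v_1,\dots,v_P\in\{0,1\}^{p+1}$ such that*

$$f(b)\sum_{l=1}^P(-1)^{\langle v_l,(b,1)\rangle}\ge4p\sqrt q\qquad\text{for all }b\in\{0,1\}^p.$$

**Proof:** Expand $f(b)=\sum_w\widehat f(w)(-1)^{\langle w,b\rangle}$. Parseval's identity gives $Z:=\sum_w|\widehat f(w)|\le\sqrt q$. Draw $w$ with probability $|\widehat f(w)|/Z$, and set $v=(w,\mathbf 1\{\widehat f(w)<0\})$. Then $f(b)(-1)^{\langle v,(b,1)\rangle}$ has mean $1/Z\ge q^{-1/2}$.

By Hoeffding's inequality, the sum of $P$ independent copies is below $P/(2\sqrt q)=4p\sqrt q$ with probability at most $e^{-P/(8q)}=e^{-p}$. Since $2^pe^{-p}<1$, some outcome works for every $b$. $\blacksquare$

**Proposition 6.2 (Separation modulo permutations).** *There is an absolute constant $c_0$ with the following property. For every $N\ge1$, there exist unit vectors $x_1,\dots,x_N$ and matrices $W_\omega$ with $\|W_\omega\|_F\le1$, indexed by $\omega\in\{1,2\}^N$, such that the sets*

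$$A_y=\{\pi W_\omega x_i:\ \omega\in\{1,2\}^N,\ i\in[N],\ \pi(\omega_i)=y\},\qquad y\in[C],$$

*lie in $u\mathbb Z^C$, where $u=(c_0\lambda^3N)^{-1/2}$, and satisfy*

$$\operatorname{dist}(A_y,A_{y'})\ge\frac1{c_0\lambda^2}\sqrt{\frac{\Gamma(C,\infty,N)}N}\qquad\text{for }y\ne y'.\tag{5}$$

**Proof:** It suffices to find inputs of norm at most $1$ and matrices with integer scores such that

$$\|W_\omega\|_F^2\le c\lambda^3N,\qquad\operatorname{dist}(A_y,A_{y'})^2\ge\frac{\Gamma(C,\infty,N)}{600\lambda}.$$

We then multiply the matrices by $u$, with $c_0\ge600$ large enough. An extra input coordinate, with zero weights, makes the inputs unit vectors.

Let $C'=C/(300\lambda)$. If $C'<1$, take $x_i=e_i$ and $W_\omega e_i=e_{\omega_i}$. Then $A_y=\{e_y\}$, and both requirements hold. Assume from now on that $C'\ge1$.

*Parameters.* Put

$$E=\min\{C',\sqrt N,(C'N)^{1/4}\},\qquad K_0=\max\{1,E^2/C'\},\qquad q_0=(E/K_0)^2.$$

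Then $E\ge\Gamma(C,\infty,N)/(300\lambda)$. We also have $q_0\ge1$, $K_0q_0\le C'$ and $K_0^3q_0=\max\{E^2,E^4/C'\}\le N$.

Let $K=\lfloor K_0\rfloor$, and let $q=2^p$ be the power of two in $(q_0,2q_0]$. Set $P=8pq$ and $B=\lceil N/(Kq)\rceil$. These integers satisfy

$$1\le p\le2\lambda,\qquad K\sqrt q\ge E/2,\qquad2+8KP\le C,\qquad K^3q\le2N,\qquad N\le KqB\le3N.$$

Finally, let $\varrho=\lceil(K\sqrt q)^{1/2}\rceil$ and $H=(8K+1)(p+2)$.

*Inputs.* Index the inputs by a block $a\in[B]$, a point $b\in\{0,1\}^p$ and an address $j\in[K]$:

$$x_{a,b,j}=\frac1{\sqrt3}\Big(1,\ \frac jK,\ \frac{e_a\otimes(b,1)}{\sqrt{p+1}}\Big).$$

There are $KqB\ge N$ inputs, each of norm at most $1$. We treat every labeling $\omega(a,b,j)\in\{1,2\}$ of them, and discard the surplus inputs at the end.

*Encoding.* Fix a map $\mathrm{Enc}:\{1,2\}^K\to\{-1,1\}^{8K}$ whose values are at pairwise Hamming distance at least $2K$. It exists by the Gilbert–Varshamov argument, because a ball of radius $2K$ contains at most an $e^{-K}$ fraction of the cube.

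Given $\omega$, a block $a$ and $m\in[8K]$, apply Lemma 6.1 to the function $b\mapsto\mathrm{Enc}(\omega(a,b,\cdot))_m$. Denote the resulting vectors by $v_{a,m,l}$, for $l\in[P]$.

*Matrices.* The first row of $W_\omega$ is $\sqrt3\,(H,K\varrho,0)$, and the second is its negative. For each $(m,l)\in[8K]\times[P]$, add the row

$$\sqrt3\,\Big(m(p+2),\ 0,\ \sqrt{p+1}\,(v_{a,m,l})_{a\in[B]}\Big).$$

The remaining rows are zero. Thus

$$\|W_\omega\|_F^2\le6(H^2+K^2\varrho^2)+24KP\big(H^2+B(p+1)^2\big)\le cp^3(K^3q+KqB)\le c\lambda^3N.$$

The score vector $z=W_\omega x_{a,b,j}$ has integer coordinates

$$z_1=-z_2=H+j\varrho,\qquad z_{(m,l)}=m(p+2)+\langle v_{a,m,l},(b,1)\rangle.$$

The coordinate $z_{(m,l)}$ lies in the window $I_m=\{m(p+2),\dots,m(p+2)+p+1\}$. These windows are disjoint subsets of $(0,H)$. For any integer vector $z$, define the permutation-invariant statistics

$$S_m(z)=\sum_{k:\,z_k\in I_m}(-1)^{z_k-m(p+2)}.$$

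For $z=W_\omega x_{a,b,j}$, Lemma 6.1 gives

$$\mathrm{Enc}(\omega(a,b,\cdot))_m\,S_m(z)\ge4p\sqrt q\qquad\text{for all }m.\tag{6}$$

*Separation.* Let $z=W_\omega x_{a,b,j}$ and $z'=W_{\omega'}x_{a',b',j'}$, and suppose that $\|\pi z-z'\|<\varrho$. Then $(\pi z)_1>H$ and $(\pi z)_2<-H$. Hence $\pi$ fixes $1$ and $2$, and $j=j'$.

The integer vectors $\pi z$ and $z'$ differ in fewer than $\varrho^2$ coordinates. Changing one coordinate moves $(S_m)_m$ by at most $2$ in $\ell_1$. Therefore

$$\sum_m|S_m(z)-S_m(z')|<2\varrho^2\le8K\sqrt q.$$

If the words $\omega(a,b,\cdot)$ and $\omega'(a',b',\cdot)$ were different, (6) would make this sum at least $2K\cdot8p\sqrt q$. So the words are equal, and

$$\pi(\omega(a,b,j))=\omega'(a',b',j').$$

Now suppose that $\pi_1z\in A_y$ and $\pi_2z'\in A_{y'}$ are at distance less than $\varrho$. Applying the above with $\pi=\pi_2^{-1}\pi_1$ gives $y=y'$. Since $\varrho^2\ge E/2$, the proof is complete. $\blacksquare$

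To turn these sets into a smooth loss, we use the regularization of Lasry and Lions (1986). Its constants do not depend on the dimension.

**Lemma 6.3.** *For every non-empty finite $A\subset\mathbb R^C$ and $r>0$, there is a $(3/r)$-Lipschitz, $(4/r^2)$-smooth function $\chi_A:\mathbb R^C\to[0,1]$ that equals $1$ on $A$ and vanishes at distance at least $r$ from $A$. Moreover, $\chi_{\pi A}(\pi z)=\chi_A(z)$.*

**Proof:** By scaling, take $r=1$. Define

$$f_0(v)=\min\{1,\operatorname{dist}(v,A)^2\},\qquad f(z)=\sup_v\{f_0(v)-2\|z-v\|^2\},\qquad\chi_A=1-f.$$

We have $f_0\le f\le1$. For $z\in A$, the bound $f_0(v)\le\|v-z\|^2$ gives $f(z)=0$. The construction commutes with permutations.

The function $f(z)+2\|z\|^2$ is a supremum of affine functions, so it is convex. On the other hand,

$$f(z)-2\|z\|^2=\sup_v\big\{(f_0(v)-\|v\|^2)-\|v-2z\|^2\big\}.$$

Here $f_0(v)-\|v\|^2$ is a minimum of concave functions. The expression in braces is thus jointly concave, and its supremum over $v$ is concave. These two properties imply that $f$ is $4$-smooth (Lasry and Lions, 1986). Since $f\ge0$, it follows that $\|\nabla f\|^2\le8f\le9$. $\blacksquare$

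**Corollary 6.4.** *Let $A_y$ be as in Proposition 6.2, let $\gamma>0$, and let $2r$ be at most the right-hand side of (5). Put $\chi_y=\chi_{A_y}$ and*

$$L(z,y)=\gamma\Big(1-\chi_y(z)+\frac1C\sum_k\chi_k(z)\Big).$$

*Then $L$ is invariant, symmetric, $(6\gamma/r)$-Lipschitz and $(8\gamma/r^2)$-smooth, and $|L-\gamma|\le\gamma$. At most one $\chi_k(z)$ is non-zero, and all of them vanish when $\operatorname{dist}(z,u\mathbb Z^C)\ge r$. Finally, $\chi_{\omega_i}(W_\omega x_i)=1$.*

**Proof:** Invariance follows from $\pi A_y=A_{\pi(y)}$, and $\sum_yL(z,y)=\gamma C$. The other claims follow from Lemma 6.3 and Proposition 6.2. $\blacksquare$

We end with the standard passage from shattering to a generalization gap.

**Lemma 6.5.** *Let $D$ be uniform on $N\ge2$ examples $\zeta_1,\dots,\zeta_N$. Suppose that there are $\theta\in\mathbb R$ and $a>0$ such that, for every $s\in\{-1,1\}^N$, some $f\in\mathcal F$ satisfies $s_i(f(\zeta_i)-\theta)\ge a$ for all $i$. Then*

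$$\mathbb E_{S\sim D^n}\sup_{f\in\mathcal F}\Big(\mathbb E_Df-\frac1n\sum_{\zeta\in S}f(\zeta)\Big)\ge\frac a4\min\{1,\sqrt{N/n}\}.$$

**Proof:** Let $n_i$ count the occurrences of $\zeta_i$ in $S$, and put $X_i=n/N-n_i$. Since $\sum_iX_i=0$, choosing $s_i$ to be the sign of $X_i$ shows that the supremum is at least $\frac an\sum_i|X_i|$.

Each $X_i$ has variance $v\ge n/(2N)$ and fourth moment at most $v+3v^2$. Hölder's inequality gives

$$\mathbb E|X_i|\ge\frac{v^{3/2}}{(v+3v^2)^{1/2}}\ge\frac14\min\{n/N,\sqrt{n/N}\}.$$

Sum over $i$. $\blacksquare$

## 7 Application to SHEL networks

LCG also study the networks $F_{U,V}(x)=V\operatorname{erf}\big(Ux/(\sqrt2\|x\|)\big)$. The Jensen gap bounds in their Lemma 9.1 grow linearly with the width and with $C$. Width-free bounds for norm-constrained shallow networks are classical (Bartlett and Mendelson, 2002). Theorem 3.3 also removes the polynomial dependence on $C$.

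**Corollary 7.1.** *Let $L$ be invariant, $\ell$-Lipschitz and $\beta$-smooth. With probability at least $1-\delta$, all networks with $\|U\|_F\le R_U$ and $\|V\|_F\le R_V$ satisfy*

$$L_D(F_{U,V})\le L_S(F_{U,V})+c\Lambda^2\,\frac{\ell R_UR_V+\beta R_U^2R_V^2}{\sqrt n}+c\,\ell R_UR_V\sqrt{\frac{\ln(1/\delta)}n}.$$

**Proof:** Let $\mathcal G$ consist of the scalar-output networks with the same norm bounds. These are bounded by $R_UR_V$. By Corollary 3.4, it suffices to verify (1) with $\rho=12R_UR_V$.

Put $\phi(t)=\operatorname{erf}(t/\sqrt2)$ and $\widetilde x=x/\|x\|$. We have $\int|\phi''|\le2$ and

$$\phi(t)=\int\phi''(b)\big((t-b)_+-(-b)_+\big)\,db.$$

For $\|e\|\le1$ and $|b|\le1$, let $f_{e,b}(x)=(\langle e,\widetilde x\rangle-b)_+-(-b)_+$. Values of $b$ outside $[-1,1]$ give no further functions. A network $\sum_jv_j\phi(\langle u_j,\widetilde x\rangle)$ is therefore a signed mixture of the $f_{e,b}$, with total mass at most $2\sum_j|v_j|\|u_j\|\le2R_UR_V$.

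These functions satisfy $|f_{e,b}(x)-f_{e',b'}(x)|^2\le2\langle e-e',\widetilde x\rangle^2+2(b-b')^2$. Sudakov–Fernique gives

$$\mathbb E\sup_{e,b}\sum_i\xi_i\mu_if_{e,b}(x_i)\le2\sqrt2\,\|\mu\|.$$

The family contains the zero function, so inserting an absolute value at most doubles this bound. Hence (1) holds with $8\sqrt2\,R_UR_V\le\rho$. $\blacksquare$

## 8 Conclusion

For invariant multi-class losses, smoothness changes the order of the generalization gap. It gives the rate $n^{-1/2}$ with only logarithmic dependence on the number of classes. For Lipschitz losses, no algorithm can guarantee a class-free rate better than $n^{-1/4}$, up to logarithms. The factor $C$ in the Jensen gap bound of LCG is necessary, up to logarithms, when $R/\sigma\ge C^{3/2}$. Theorem 4.1 gives its replacement at all larger variances.

Our bounds match only up to powers of $\ln(Cn)$, and we have not optimized these powers. They are also worst-case statements: the input dimension is unrestricted, and the hard loss depends on the parameters of the problem. It remains to find a quantity that determines the rate for each individual invariant loss.
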